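# A Note on the Worst Case of the Greedy Algorithm for the Undirected Dominating Set Problem

Claude

*Autonomous unpublished manuscript*

Parekh found the size $f(N,K)$ of the largest cover that the greedy algorithm can return when $N$ elements have an optimal cover of size $K$. He showed that undirected graphs with $N$ vertices and domination number $K$ attain this value once $N\ge K^{K+1}$ ($N\ge16$ if $K=2$). We determine how far that hypothesis can be weakened. For every $K\ge2$ we give an exact formula for the last order $L(K)$ at which no graph attains the bound. The formula involves the survivors of the Josephus problem, and we prove that $cK^{17/11}\le L(K)\le K^2+K$ for an absolute constant $c>0$.

We also find the worst case for graphs exactly when $N\ge K^{3/2}+O(K)$. For all $N>2K$ we find its distance from $f(N,K)$ up to a factor $1+O(K/N)$ and an additive constant. As $K\to\infty$, the first order above $K+3$ at which the bound is attained is $(1+o(1))K^{5/4}$, and the last order at which it is missed by two or more is $(1+o(1))K^{4/3}$.

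Keywords: Dominating Set Problem, Set Covering Problem, Greedy Algorithm, Josephus Problem.

AMS Subject Classification: 68 Computer Science, 05 Combinatorics.

---

A vertex $x$ of an undirected graph *covers* its closed neighborhood $\Gamma[x]$. The domination number is the least number of vertices that together cover the graph. The heuristic *Greedy* repeatedly picks a vertex that covers as many uncovered vertices as possible, taking the least numbered one in case of a tie. This is the greedy set covering algorithm applied to the sets $\Gamma[x]$.

Throughout, $N\ge K\ge2$. Let $f(N,K)$ be the largest number of picks over set covering instances with $N$ elements and optimum $K$. Let $g(N,K)\le f(N,K)$ be the largest number over numbered graphs with $N$ vertices and domination number $K$. All implied constants are absolute.

The harmonic bound for Greedy is due to Johnson, Lovász and Chvátal [4], [6], [2]. Parekh [8] proved that $f(N,K)$ is the number of applications of $n\mapsto n-\lceil n/K\rceil$ needed to take $N$ to $0$. Slavík [10] used the inverse recurrence to show that the worst ratio is $\ln N-\ln\ln N+O(1)$. For graphs, a bound in terms of the numbers of vertices and edges is given in [9], and examples with logarithmic ratio appear in [1]. The best result we know on when $g=f$ is the one from [8] quoted in the abstract.

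We first prove an inequality that every run of Greedy on an undirected graph must satisfy (Theorem 1). We then give a construction that nearly matches it (Theorem 2). Together these yield the exact worst case above $K^{3/2}+O(K)$ (Theorem 3), the threshold $L(K)$ (Theorems 4 and 5), and the size of $f-g$ (Theorem 6 and its corollaries). For directed graphs no hypothesis on $N$ is needed (Theorem 7).

As in [10], it is convenient to run the recurrence backwards. Put $n_0=0$, $n_1=1$ and

$$n_i=n_{i-1}+\left\lceil \frac{n_{i-1}}{K-1}\right\rceil\quad(i\ge2),\qquad \mu_i=n_i-n_{i-1}\quad(i\ge 1).$$

Let $J_q\in\{1,\dots,q\}$ be the position of the survivor when $q$ people stand in a circle and every $K$th is removed. We use only the standard recurrence for $s_q=J_q-1$:

$$s_1=0,\qquad s_q=(s_{q-1}+K)\bmod q. \tag{1}$$

The connection between $n_i$ and $J_q$ in part (b) below is classical [3, §3.3], [7].

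**Lemma 1.**

(a) $\mu_i=\lceil n_i/K\rceil$, and $f(N,K)=\max\{t:n_t\le N\}$.

(b) The largest $n_i$ not exceeding $qK$ is $qK-s_q$. The number of $i$ with $\mu_i=q$ is $K$ for $q=1$, and $\lfloor (K+s_{q-1})/q\rfloor$ for $q\ge2$.

(c) $g(N,K)$ is nondecreasing in $N$.

**Proof:** (a) For $i\ge2$ we have $(\mu_i-1)(K-1)<n_{i-1}\le\mu_i(K-1)$. Adding $\mu_i$ gives the first claim. The map $n\mapsto n-\lceil n/K\rceil$ is nondecreasing, and $n_i$ is the least integer whose image is at least $n_{i-1}$. This gives the second claim.

(b) Let $qK-s$ be the largest term not exceeding $qK$. By (a) the next increment exceeds $q$, so $qK-s>q(K-1)$, that is, $0\le s<q$. Every term in $((q-1)K,qK]$ is reached by an increment of $q$. Hence these numbers $s$ satisfy (1), and the count follows.

(c) Let $v$ be the first pick. Add a vertex numbered $N+1$ and join it to all of $\Gamma[v]$. Neither the domination number nor the sequence of picks changes. ∎

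For $t\ge K$, let $n_t+e_t$ be the least $N$ with $g(N,K)\ge t$. Thus $e_t\ge0$ is the number of extra vertices a graph needs in order to force $t$ picks. It is finite by [8], or by Theorem 3 below, and

$$g(N,K)=\max\{t:n_t+e_t\le N\}. \tag{2}$$

The *block* of a pick is the set of vertices that it newly covers, and the *size* of the pick is the size of its block. A *profile* is a finite multiset of positive integers. It is *realizable* if it is the multiset of block sizes for some numbered graph with domination number $K$. For a profile in which $m$ occurs $p_m$ times, put

$$w_m=mK-\sum_{j\le m}jp_j,\qquad R_m=\sum_{j\ge m+2}(j-1)p_j .$$

The constraints used for set covering in [8] amount to $w_m\ge0$. Graphs satisfy a further one.

**Theorem 1.** Every realizable profile satisfies $w_m\ge0$ for $m\ge 1$, and

$$p_m\le w_{m-1}+R_m+m\min\{p_{m+1},R_m\}\qquad(m\ge2). \tag{3}$$

**Proof:** Let $\pi(x)$ be the pick whose block contains $x$. Call the size of that block the *level* $\ell(x)$, and put $U_m=\{x:\ell(x)\le m\}$. If $U_m$ is nonempty, it is the uncovered set just before some pick of size at most $m$. As in the classical analyses, this gives

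$$|\Gamma[x]\cap U_m|\le m\quad\text{for all }x\text{ and }m. \tag{4}$$

In particular, if $v$ is a pick of size $m$, then $\Gamma[v]\cap U_m$ is exactly its block, and all of $\Gamma[v]$ has level at least $m$. Hence $\ell(\pi(x))\ge\ell(x)$ for every $x$.

Using a minimum dominating set, partition the vertices into $K$ sets $S$, each with a center $u$ such that $u\in S\subseteq\Gamma[u]$. Summing (4) over the centers gives $w_m\ge0$. Now fix $m\ge2$. The numbers $\lambda(S)=m-1-|S\cap U_{m-1}|$ are nonnegative and have sum $w_{m-1}$.

Let $Z$ be the set of vertices $x$ such that $\ell(x)\ge m+1$, $\ell(\pi(x))\ge m+2$, and $x$ is not a pick of size greater than $m$. Let $z$ be the number of picks of size $m+1$ and level at least $m+2$. Then $Z$ has exactly $R_m-z$ vertices of level at least $m+2$, and at most $(m+1)z$ vertices of level $m+1$. So

$$z\le\min\{p_{m+1},R_m\},\qquad |Z|\le R_m+mz.$$

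It therefore suffices to show that each $S$ contains at most $\lambda(S)+|S\cap Z|$ picks of size $m$.

A pick $v$ of size $m$ and level greater than $m$ belongs to $Z$. Otherwise $v$ and $\pi(v)$ are distinct vertices of level $m+1$. Together with the block of $v$, they give $m+2$ vertices of $\Gamma[v]\cap U_{m+1}$, contrary to (4).

Suppose that $S$ contains $k$ picks of size $m$ and level $m$. Each of them lies in its own block. If $k\le\lambda(S)$ we are done. Otherwise (4), applied to the center $u$, shows that $k=\lambda(S)+1$, that $|S\cap U_m|=m$, and that every vertex of level $m$ in $S$ is one of these $k$ picks. Let $v$ be one of them. We finish by showing that $u$ lies in $Z$ and is not a pick of size $m$.

If $\ell(u)\le m$, then $u$ lies in the block of $v$. It is then one of the $k$ picks, so $u=v$. But now the block of $u$ is $S\cap U_m$, and it consists of $m\ge2$ picks each lying in its own block. This is impossible, so $\ell(u)\ge m+1$.

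The center $u$ is not a pick of size at least $m$, since then $v$ would have level greater than $m$ or would lie in the block of $u$. In particular $\pi(u)\ne u$. If $\ell(\pi(u))=m+1$, then $S\cap U_m$, $u$ and $\pi(u)$ give $m+2$ vertices of $\Gamma[u]\cap U_{m+1}$. Hence $\ell(\pi(u))\ge m+2$ and $u\in Z$. ∎

For $t>K$, call $\{\mu_1,\dots,\mu_t\}$ the *standard profile*, and denote its parameters by $\bar p_m$ and $\bar w_m$. Write

$$d=\mu_t,\qquad n_t=(d-1)K+r,\qquad 1\le r\le K .$$

By Lemma 1, $\bar w_m=s_m$ for $m<d$, $\bar w_d=K-r$, and $\bar p_d=(r+s_{d-1})/d$. Also

$$\bar p_q\le\left\lfloor\frac{K+q-2}{q}\right\rfloor\quad(q\ge2),\qquad \bar p_q\ge\left\lfloor\frac Kq\right\rfloor\quad(q<d). \tag{5}$$

Two numbers measure how far the standard profile is from satisfying (3):

$$\alpha=\bar p_d-s_{d-1},\qquad \beta=\bar p_{d-1}-s_{d-2}.$$

Assertions about $\beta$ are made only for $d\ge3$.

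**Lemma 2.** Let $t>K$.

(a) $\alpha\le(d+1)e_t$, and $\beta-(d-2)\bar p_d\le(d+2)e_t$.

(b) If $e_t=0$, then $\alpha\le0$ and $\beta\le0$.

(c) If $e_t\le1$ and $\alpha\ge2$, then $d\ge4$, $\beta\le1$ and $r<K$.

**Proof:** Take a realizable profile $m_1\le m_2\le\cdots$ with at least $t$ entries and sum $n_t+e_t$. Since $m_1+\dots+m_i\le Km_i$, induction gives $m_i\ge\mu_i$. Put $\delta_j=\sum_{i\ge j}(p_i-\bar p_i)$. Then $\delta_j\ge0$ and $\sum_j\delta_j=e_t$. Moreover,

$$p_m=\bar p_m+\delta_m-\delta_{m+1},\qquad w_m=\bar w_m+m\delta_{m+1}-\sum_{j\le m}\delta_j .$$

For $2\le m\le d$, inequality (3) now gives

$$\bar p_m-s_{m-1}\le(m-2)\delta_m+\delta_{m+1}+R_m+m\min\{p_{m+1},R_m\}. \tag{6}$$

With $\sigma=\sum_{j\ge d+2}\delta_j$, we have $R_d=d\delta_{d+2}+\sigma$ and $R_{d-1}=d\delta_{d+1}+\sigma$.

(a) For $m=d$, bound the minimum by $p_{d+1}=\delta_{d+1}-\delta_{d+2}$. This gives

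$$\alpha\le(d-2)\delta_d+(d+1)\delta_{d+1}+\sigma .$$

For $m=d-1$, bound the last term of (6) by $(d-2)p_d+R_{d-1}$. This gives

$$\beta-(d-2)\bar p_d\le(d-3)\delta_{d-1}+(d-1)\delta_d+(d+2)\delta_{d+1}+2\sigma .$$

(b) The right side of (6) vanishes for $m=d$ and $m=d-1$.

(c) The $\delta_j$ are nonincreasing for $j>d$, so $\sigma=0$ and $R_d=0$. Then (6) gives $2\le(d-2)\delta_d+\delta_{d+1}$. Hence $d\ge4$, $\delta_d=1$, and all other $\delta_j$ vanish. Now (6) gives $\beta\le1$, and $0\le w_d=K-r-1$. ∎

We turn to the construction. As in [8], we make two partitions of the vertices, one into the neighborhoods of an optimal solution and one into the blocks of Greedy. The difficulty is to place the picks themselves without violating (4).

Given a profile, take disjoint sets of the prescribed sizes and call them blocks. A *plan* is a partition of the blocks of size at least 2 into at most $K$ *chains*, such that the sizes within each chain are distinct. The largest block of a chain is its *head*, and each head is declared either *free* or *sponsored*. We require the following.

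- **(P1)** Every block of size 2 is a sponsored head.
- **(P2)** At most $w_{m-1}$ free heads have size $m$, and their chains contain no block of size $m-1$.
- **(P3)** Each sponsored head of size $m$ is assigned a *sponsor*. This is either a block of size at least $m+2$ or a sponsored head of size $m+1$.
- **(P4)** A block of size $m$ sponsors at most $m-1$ heads, and at most $m-2$ if it is a free head.

**Theorem 2.** A profile with $p_1=K$ and all $w_m\ge0$ is realizable if it has a plan.

**Proof:** The vertices are the elements of the blocks. Define $\ell$ and $U_m$ from the block sizes as before, and proceed in four steps.

[i] In each block $B$ of size at least 2, choose a vertex $a(B)$. For each head $H$, choose a vertex $v(H)$, in $H$ if $H$ is free and in its sponsor otherwise. By (P4) all these vertices can be taken distinct. If $|B|\ge 2$ and $B$ is not a head, put $v(B)=a(B)$. If $|B|=1$, let $v(B)$ be its only element. Write $\pi(x)=v(B)$ for $x\in B$.

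[ii] Take an array with $K$ columns and rows $1,2,\dots$, and give each chain its own column. In that column put $a(B)$ in row $|B|$, for each block $B$ of the chain. For the head $H$, put $v(H)$ in row $|H|-1$ if $H$ is free, and in row $\ell(v(H))>|H|$ otherwise. By (P2) no cell is used twice.

[iii] Place the remaining vertices in nondecreasing order of level, each in an empty cell whose row number is at most its level. This is always possible. When a vertex of level $m$ is to be placed, the first $m$ rows contain at most $mK-w_m-1$ vertices of $U_m$. Their only other occupants are the vertices $v(H)$ for free heads of size $m+1$, and there are at most $w_m$ of those. At the end, row 1 consists of the $K$ vertices of level 1.

[iv] The *center* of a column is $a(H)$ if the column has a chain with head $H$. Otherwise it is the column's vertex of level 1. Join each center to the rest of its column, and join each $v(B)$ to the vertices of $B$ other than itself.

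We check (4) for each vertex $x$. Let $u$ be the center of its column. Note that for $|B|\ge2$ the vertex $v(B)$ is not a center, and by (P1) it has level at least 3.

If $x=u$, then $\pi(x)$ lies in the same column, so $\Gamma[x]$ is that column. Its vertices in $U_m$ lie in the first $m$ rows.

If $x=v(B)$ with $|B|=m\ge2$, then $\Gamma[x]=B\cup\{x,u,\pi(x)\}$. There are three cases.

- If $B$ is a free head, this set is $B$.
- If $B$ is not a head, it is $B\cup\{u\}$, and $\ell(u)\ge m+1$.
- If $B$ is a sponsored head, it is $B\cup\{x,\pi(x)\}$. By (P3), $\ell(x)\ge m+1$ and $\ell(\pi(x))\ge m+2$.

For any other vertex, $\Gamma[x]=\{x,u,\pi(x)\}$. At most one of $x,u$ has level 1, and $\pi(x)$ either equals $x$ or has level at least 3. So (4) holds in every case.

List the blocks as $B_1,B_2,\dots$ in nonincreasing order of size, and give $v(B_i)$ the number $i$. Suppose the uncovered set is $B_i\cup B_{i+1}\cup\cdots$. By (4), no vertex covers more than $|B_i|$ of its elements, and $v(B_i)$ covers exactly $B_i$. The vertices with smaller numbers have already been picked, so Greedy picks $v(B_i)$.

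The $K$ centers cover the graph, and no vertex covers two of the $K$ vertices of level 1. Hence the domination number is $K$. ∎

For the exact results, a numerical form of this theorem is enough.

**Lemma 3.** Let a profile have $p_1=K$, all $w_m\ge0$, and largest entry $D\ge4$. Put

$$\kappa=\max\Big\{p_D+p_{D-1},\ p_{D-1}+p_{D-2},\ \max_{m\ge3}p_m\Big\}.$$

The profile is realizable if

$$p_D\le w_{D-1},\quad p_{D-1}\le w_{D-2},\quad p_m\le R_m\ \ (3\le m\le D-2),\quad p_2+\kappa\le\min\{K,R_2\}.$$

**Proof:** Make the blocks of sizes $D$ and $D-1$ free heads. For $m=D-2,\dots,3$, append as many blocks of size $m$ as possible to distinct existing chains, avoiding chains with a free head of size $m+1$. Start a new chain with each block left over. Finally, start a new chain with each block of size 2. There are at most $p_2+\kappa\le K$ chains.

Assign sponsors to the new heads in nonincreasing order of size, using only blocks that are larger by at least 2. By (P4), this succeeds at size $m$ provided that the sponsored heads of size at least $m$ and the free heads of size at least $m+2$ together number at most $R_m$. If a new chain was started at size $m\ge3$, each of these heads has a block of size $m$ in its chain, so they number at most $p_m\le R_m$. For $m=2$ they number at most $p_2+\kappa\le R_2$. Now apply Theorem 2. ∎

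**Theorem 3.** Suppose that $d\ge6$ and $(d-1)^2\ge K$. Then:

(a) $e_t\le2$;

(b) $e_t\le1$ if and only if either $\alpha\le1$, or both $\beta\le1$ and $r<K$;

(c) $e_t=0$ if and only if $\alpha\le0$ and $\beta\le0$.

By (2), this determines $g(N,K)$ for every $N\ge(K+2)\max\{5,\lceil\sqrt K\rceil\}+2$.

**Proof:** Lemma 2 gives necessity in (b) and (c). For the upper bounds, we apply Lemma 3 to the standard profile, with at most one entry increased as in the four cases below.

In each case $p_2=\lfloor K/2\rfloor$ and $\kappa\le\lceil K/2\rceil$. Indeed, $\bar p_m\le\lceil K/3\rceil$ for $m\ge3$. Also $\bar p_m+\bar p_{m+1}\le\lceil2K/m\rceil\le\lceil K/2\rceil$ for $m\ge4$, because the corresponding terms $n_i$ lie among $2K$ consecutive integers and are at least $m$ apart.

For $2\le m\le d-3$ we have

$$R_m\ge\tfrac34\big(n_t-(m+1)K\big)>\tfrac34(d-m-2)K .$$

Hence $R_2\ge K$, and $R_m\ge\lceil K/3\rceil\ge p_m$ for $3\le m\le d-3$. The sum of the profile will be at most $dK+2$, so $w_m\ge0$ for $m>d$. For the remaining conditions we use the following consequences of (5) and $K\le(d-1)^2$:

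$$\bar p_d\le d-2,\qquad \bar p_{d-1}\le d-1,\qquad \bar p_{d-2}\le d .$$

[i] If $\alpha\le0$ and $\beta\le0$, change nothing. By Lemma 1(b), $\beta\le0$ implies $K\le(d-2)J_{d-2}\le(d-2)^2$. Hence $p_{d-2}\le d-2<R_{d-2}$.

[ii] If $\alpha\le1$, replace one $d$ by $d+1$. Then $p_{d+1}=1\le w_d$ and $p_d=\bar p_d-1\le w_{d-1}$. For $m=d-2,d-1$ we have $p_m\le d\le R_m$.

[iii] If $\alpha\ge2$, $\beta\le1$ and $r<K$, replace one $d-1$ by $d$. Such an entry exists by (5), since $\bar p_d\ge2$ forces $K>d$. Then $w_d=K-r-1\ge0$ and $p_d\le d-1\le w_{d-1}$. Also $p_{d-1}=\bar p_{d-1}-1\le w_{d-2}$ and $p_{d-2}\le2(d-1)\le R_{d-2}$.

[iv] With no further assumption, replace one $d$ by $d+2$. Then $p_{d+2}=1\le w_{d+1}$ and $p_{d+1}=0$. For $d-2\le m\le d$ we have $p_m\le d+1\le R_m$.

For the last assertion, let $q=\max\{5,\lceil\sqrt K\rceil\}$. The first term $n_t$ above $qK$ is at most $q(K+2)$, and the hypotheses hold from that term on. ∎

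We can now give the exact replacement for the hypothesis $N\ge K^{K+1}$.

**Theorem 4.** Let $K\ge2$, and let $Q$ be the largest integer $q\ge1$ with $qJ_q<K$. The largest $N$ for which $g(N,K)<f(N,K)$ is

$$L(K)=(Q+2)K+1-J_{Q+2}.$$

In particular, $K^{3/2}<L(K)\le K^2+K$.

**Proof:** Call $q$ *bad* if $qJ_q<K$. Then 1 is bad and $Q\le K-1$. Since $Q+1$ is not bad, $(Q+1)^2\ge K$. These facts give the two bounds once the formula is proved.

By Lemma 1(b), $q$ is bad exactly when more than $s_q$ of the $\mu_i$ equal $q+1$. Thus, for any $t$, we have $\beta>0$ if and only if $d-2$ is bad, and $\alpha>0$ only if $d-1$ is bad.

Choose $t$ with $n_t=(Q+2)K-s_{Q+2}$. By (2), it suffices to show that $e_t=1$ and that $e_i=0$ for all $i>t$.

If $Q\le K-2$, then $d=Q+2$, so $\beta>0$ and $\alpha\le0$. If $Q=K-1$, then $s_{K-1}=s_K=0$. In that case one $\mu_i$ equals $K$ and none equals $K+1$, so $d=K$ and $\alpha=1$. In both cases Lemma 2(b) gives $e_t\ge1$, and Theorem 3 gives $e_t=1$ if $d\ge6$. For $i>t$ we have $\mu_i\ge Q+3$, so Theorem 3 gives $e_i=0$ whenever $\mu_i\ge6$.

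For $K\ge17$ the number 4 is bad. For $K=8,11,12,13,14,15,16$, recurrence (1) shows that $5,7,4,5,4,4,4$ respectively are bad. For all these $K$ we have $d\ge6$, and the proof is complete.

The remaining values of $K$ are settled by the table, in which the $K$ entries equal to 1 are omitted from each profile.

| $K$ | $Q$ | $n_t$ | Profile with $t$ entries and sum $n_t+1$ | Later standard profile with largest entry at most 5 |
|---|---|---|---|---|
| 2 | 1 | 4 | 3 | 4,2 |
| 3 | 1 | 8 | 3,3 | 4,3,2 |
| 4 | 2 | 15 | 5,3,2,2 | 5,4,3,2,2 |
| 5 | 3 | 24 | 6,4,3,3,2,2 | none |
| 6 | 3 | 27 | 6,4,3,3,2,2,2 | none |
| 7 | 2 | 27 | 5,4,3,3,2,2,2 | 5,4,4,3,3,2,2,2 |
| 9 | 3 | 44 | 6,5,4,4,3,3,3,2,2,2,2 | none |
| 10 | 3 | 47 | 6,5,4,4,3,3,3,2,2,2,2,2 | none |

The two profiles with largest entry 3 are realized by paths. On five vertices, let Greedy begin with the third. On nine vertices, let it begin with the third and the seventh. Every other profile in the table satisfies Lemma 3. ∎

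The lower bound $K^{3/2}$ uses only $J_q\le q$. We improve the exponent by showing that the Josephus survivor is sometimes close to the start of the circle. Two standard estimates are needed.

The Erdős–Turán inequality [5, Ch. 2, Theorem 2.5] states that for $y$ real numbers $\theta_q$, any arc $I$ of $\mathbb R/\mathbb Z$, and any integer $H\ge1$,

$$\big|\#\{q:\theta_q\in I\}-y|I|\big|=O\Big(\frac yH+\sum_{h\le H}\frac1h\Big|\sum_q e^{2\pi ih\theta_q}\Big|\Big).$$

Van der Corput's third derivative test [11, Theorem 5.11] concerns a real $C^3$ function $F$ on an interval of length $y\ge1$, with $|F'''|$ between two fixed positive multiples of $\lambda>0$. It states that the sum of $e^{2\pi iF(q)}$ over the integers of the interval is $O(y\lambda^{1/6}+y^{1/2}\lambda^{-1/6})$.

**Theorem 5.** There is an absolute constant $c>0$ such that $L(K)\ge cK^{17/11}$ for all $K\ge2$.

**Proof:** Fix a small $\varepsilon\in(0,1)$. We may assume that $K$ is large. Put $X=\lfloor\varepsilon K^{6/11}\rfloor$, $Y=\lfloor X/4\rfloor$ and $\varphi_q=s_q/q$. By (1),

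$$\varphi_q\equiv\varphi_{q-1}+\frac{K-\varphi_{q-1}}q\pmod1 .$$

So for $X\le q<X+Y$ we have $\varphi_q\equiv\theta_q-E_q\pmod 1$, where

$$\theta_q=\varphi_X+\Big(K-\frac12\Big)\sum_{j=X+1}^q\frac1j,\qquad E_q=\sum_{j=X}^{q-1}\frac{\varphi_j-1/2}{j+1}.$$

Let $\Delta$ be the supremum of $\big|\#\{X\le q<X+y:\theta_q\in I\}-y|I|\big|$ over all arcs $I$ and integers $1\le y\le Y$. Define $\Delta'$ in the same way for the $\varphi_q$. Enlarging or shrinking an arc gives

$$\Delta'\le\Delta+2Y\max_q|E_q|.$$

On the other hand, with $j$ ranging over $X\le j<X+y$,

$$\Big|\sum_j\big(\varphi_j-\tfrac12\big)\Big|=\Big|\int_0^1\big(\#\{j:\varphi_j>u\}-y(1-u)\big)\,du\Big|\le\Delta'.$$

Partial summation gives $|E_q|\le\Delta'/X$. Therefore $\Delta'\le\Delta+\Delta'/2$, so $\Delta'\le2\Delta$.

Up to an additive constant, $\theta_q=(K-\frac12)\psi(q+1)$, where $\psi$ is the digamma function. Since $\psi'''(x)=6\sum_{n\ge0}(x+n)^{-4}$, the third derivative test applies to $h\theta_q$ with $\lambda=hK/X^3$. Taking $H=\lceil K^{1/11}\rceil$, we obtain

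$$\Delta=O\big(X/H+(HK)^{1/6}X^{1/2}+XK^{-1/6}\big)=O(K^{5/11}),$$

with a constant independent of $\varepsilon$.

Choose $q\in[X,X+Y)$ with $\varphi_q$ least. The arc $[0,\varphi_q)$ contains none of the $Y$ points, so $Y\varphi_q\le\Delta'$. Hence $J_q=O(K^{5/11})$ and $qJ_q=O(\varepsilon K)$. For small enough $\varepsilon$ this gives $Q\ge q\ge X$, and Theorem 4 completes the proof. ∎

Below the range of Theorem 3, the number $e_t$ is no longer bounded. Its size depends on where $n_t$ lies between consecutive multiples of $K$. Put

$$M=\max\{r,\ K-(d-3)r\}.$$

For $d\ge3$ we have $K/(d-2)\le M\le K$.

**Theorem 6.** For all $K\ge2$ and all $t$ with $d\ge3$,

$$e_t=\Big(1+O\Big(\frac1d\Big)\Big)\frac M{d^2}+O(1),$$

and

$$e_t\ge\frac{(d-2)M}{d^2(d+1)}-2\ge\frac K{d^2(d+1)}-2. \tag{7}$$

**Proof:** We have $\alpha\ge r/d-d$, $\beta\ge K/(d-1)-d$ and $\bar p_d\le r/d+1$. Lemma 2(a) gives

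$$e_t\ge\frac r{d(d+1)}-1,\qquad e_t\ge\frac{K-(d-3)r-2r/d}{(d-1)(d+2)}-2 .$$

Since $r\le M$, these imply (7), and hence the lower estimate.

For the upper estimate, suppose first that $d\ge d_0$, a large absolute constant. By Theorem 3 we may assume $K>(d-1)^2$. Put

$$T=\bar p_d+\bar p_{d-1},\qquad Y=\max\{\bar p_d,\,T/d\},\qquad a_0=\Big\lceil\frac{dY}{d+1}\Big\rceil,\qquad a_{j+1}=\Big\lceil\frac{a_j}d\Big\rceil .$$

Let $h\ge1$ be least with $a_h=1$, and put $y=1+a_0+\dots+a_h$ and $b=T-y$. Replace the $T$ largest entries of the standard profile by:

- one entry $d+h+2$;
- $a_j$ entries $d+j$, for each $0\le j\le h$;
- $b$ entries $d-1$.

We first estimate these quantities. For $1\le j<h$ we have $a_{j+1}\le a_j/2$, so

$$h+\sum_{j=2}^hja_j=O(Y/d^2+1),\qquad Y\le y\le Y+O(Y/d^2+1).$$

Since $T=O(K/d)$ and $\bar p_d\le Y\le\bar p_d+T/d$, it follows that $b\le\bar p_{d-1}$ and $b=(1+O(1/d))K/d>0$. Also $(d+1)a_0\ge T$, so $b\le da_0$.

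The sum of the profile has increased by

$$y-\bar p_d+\sum_{j=1}^hja_j+h+2=\max\Big\{\frac{\bar p_d}d,\ \frac{(d+1)T}{d^2}-\bar p_d\Big\}+O\Big(\frac Y{d^2}+1\Big).$$

Substitute $\bar p_d=r/d+O(1)$ and $\bar p_{d-1}=K/(d-1)+O(1)$, and note that $Y=O(M/d+1)$. The increase becomes

$$\frac1{d^2}\max\Big\{r,\ \frac{d+1}{d-1}\big(K-(d-3)r\big)\Big\}+O\Big(\frac M{d^3}+1\Big),$$

which is the required amount. It remains to verify the hypotheses of Theorem 2.

For $m<d$ we have $w_m\ge0$, because $b\le\bar p_{d-1}$. If $Y=\bar p_d$, then $a_0\le\bar p_d$. Otherwise $da_0\le T+d\le K$. In either case $w_d\ge0$. The sum of the profile is at most $dK+O(K/d^2)<(d+1)K$, so $w_m\ge1$ for $m>d$. The plan is built as follows.

[i] Every block of size at least $d$ is a head. The largest is free and sponsors the block of size $d+h$. For $0\le j<h$, the blocks of size $d+j+1$ sponsor those of size $d+j$. This is possible because $a_j\le da_{j+1}$.

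[ii] The blocks of size $d$ sponsor $\min\{b,(d-1)a_0\}$ heads of size $d-1$. At most $a_0$ blocks of size $d-1$ remain. Append them to distinct chains whose heads have size $d$.

[iii] Arrange the blocks of sizes $2,\dots,d-2$ in at most $\lfloor K/2\rfloor+\lceil K/3\rceil\le5K/6+1$ new chains, with each block of size 2 alone. Step [ii] gave at least $b(d-1)/d$ sponsored heads of size $d-1$. Together they can sponsor $(1-O(1/d))K$ heads, so they can sponsor all the new ones.

There are at most $T+5K/6+1\le K$ chains, and Theorem 2 applies.

Finally, let $3\le d<d_0$, and let $i$ be least with $\mu_i\ge d_0$. Then $n_t+e_t\le n_i+e_i=O(K)$. This suffices, since $M\ge K/d_0$. ∎

**Corollary 6.1.** For $N>2K$, write $N=(d-1)K+r$ with $1\le r\le K$. Then

$$f(N,K)-g(N,K)=\Big(1+O\Big(\frac1d\Big)\Big)\frac{\max\{r,\ K-(d-3)r\}}{d^3}+O(1).$$

**Proof:** Let $M$ now denote the maximum in the statement. For bounded $d$ the claim follows from $0\le f-g\le N=O(M)$. So let $d$ be large.

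If $K\le d^2$, put $t=f(N,K)$. Since $n_{i+1}\le2n_i$ for $i\ge1$, we have $\mu_{t-1}\ge(d-1)/4$. Theorem 6 shows that $e_{t-1}$ is bounded, so $e_{t-1}\le\mu_t$ and $g\ge f-1$.

If $K>d^2$, put $\Phi=M/d^2$. As a function of $N$, the quantity $M$ changes by $O(d)$ at each unit step, including steps across multiples of $K$. So every term $n_i$ within $2\Phi+3d$ of $N$ satisfies $\mu_i=d+O(1)$ and $|e_i-\Phi|\le\eta$, for some $\eta=O(\Phi/d+1)$.

The last term not exceeding $N-\Phi-\eta$ therefore has $n_i+e_i\le N$. The first term exceeding $N-\Phi+\eta$ has $n_i+e_i>N$. By (2), $f-g=(\Phi+O(\eta))/(d+O(1))+O(1)$. ∎

**Corollary 6.2.** As $K\to\infty$:

(a) The least $N>K+3$ with $g(N,K)=f(N,K)$ is $(1+o(1))K^{5/4}$.

(b) The largest $N$ with $g(N,K)\le f(N,K)-2$ is $(1+o(1))K^{4/3}$.

(c) Fix $x>0$, and let $d=(x+o(1))K^{1/3}$ be an integer. The proportion of $N\in((d-1)K,dK]$ with $g(N,K)=f(N,K)$ tends to $x^3/2$ if $x\le1$, and to $1-1/(2x^3)$ if $x\ge1$.

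**Proof:** For $n_t\le N<n_{t+1}$, we have $g=f$ exactly when $N-n_t\ge e_t$. Also $d\le\mu_{t+1}\le d+1$ when $d=\mu_t<K$. Fix a small $\varepsilon>0$ and let $K$ be large.

(a) The interval $[n_t,n_{t+1})$ contains an $N$ with $g=f$ exactly when $e_t<\mu_{t+1}$. The condition $N>K+3$ means that $t\ge K+2$.

If $d=2$, then $\alpha=t-K\ge2$, and Lemma 2 gives $e_t\ge\max\{2,\alpha/3\}$. This is at least $\mu_{t+1}$, which equals 2 unless $\alpha=\lfloor K/2\rfloor$. If $3\le d\le(1-\varepsilon)K^{1/4}$, then (7) gives $e_t\ge d+1$.

For $d=\lceil(1+\varepsilon)K^{1/4}\rceil$, take the first $t$ with $\mu_t=d$ and $r\ge K/(d-2)$. Then $M=r=(1+o(1))K/d$, so $e_t=(1+o(1))K/d^3<d$.

(b) Some $N\in[n_{t+1},n_{t+2})$ has $g\le f-2$ exactly when $e_t>\mu_{t+1}$. By Theorem 6, this fails whenever $d\ge(1+\varepsilon)K^{1/3}$. It holds for the last $t$ with $\mu_t=\lfloor(1-\varepsilon)K^{1/3}\rfloor$, since there $M=(1+o(1))K$.

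(c) Uniformly for $r\ge\varepsilon K$, Theorem 6 gives $e_t/\mu_{t+1}=r/(x^3K)+o(1)$. Letting $\varepsilon\to0$, we find that the proportion tends to $\int_0^1\max\{0,1-u/x^3\}\,du$, which has the stated values. ∎

The same hypothesis on $N$ is used in [8] for directed graphs, where a vertex covers itself and its out-neighbors. In that setting it can be dropped, by a direct adaptation of the cyclic construction of [8].

**Theorem 7.** For all $N\ge K\ge2$, Greedy makes $f(N,K)$ picks on some directed graph with $N$ vertices and domination number $K$.

**Proof:** Take the vertices $1,\dots,N$. From each $j\le K$, draw arcs to all other vertices congruent to $j$ modulo $K$. For each $n>K$ in the orbit of $N$ under $n\mapsto n-\lceil n/K\rceil$, draw arcs from $n$ to the other vertices of $(n-\lceil n/K\rceil,\,n]$.

Suppose the uncovered set is $\{1,\dots,n\}$, with $n$ in the orbit. No vertex covers more than $\lceil n/K\rceil$ of its elements, and $n$ covers exactly the last $\lceil n/K\rceil$. If we renumber the vertices so that the orbit comes first, in its own order, Greedy makes $f(N,K)$ picks.

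In the original numbering, $1,\dots,K$ cover the graph. The vertices $1,\dots,K-1$ have no entering arcs, and they do not cover $K$. So the domination number is $K$. ∎

Two questions remain open. Theorem 4 gives $L(K)$ exactly, but we have not determined its order of growth between $K^{17/11}$ and $K^2$. This is now a question about the Josephus numbers alone. Also, below the range of Theorem 3 we have in general only the estimate of Corollary 6.1 for $g(N,K)$, and no exact formula.
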